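# The Optimal Trade-off between Negative Transfer and Correcting Representation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor fitted in a low-dimensional subspace has a representation bias that predictors from related domains can reduce. For the least-squares form of Adaptive Signature Transfer (AdaST), Li et al. (2026) proved that cross-fitted weights attain the best convex combination, and so avoid negative transfer, in a fixed-dimensional limit. We determine what is achievable at every sample size. With $n$ target observations, $S$ sources and a $k$-dimensional target subspace, we construct weights whose regret is of order $S/n$, with no dependence on $k$ and no condition on the sources. For $k\ge3$, the same construction has strictly smaller expected risk than the target-only predictor at every parameter value, for an additional regret of order $\log(1+n\rho/k^2)/n$, where $\rho$ measures signal strength. Both results are points on one trade-off curve, which we prove optimal up to absolute constants over all estimators. The noise needs only finite variance. We also show that two-fold AdaST has neither guarantee.

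## 1 Introduction

Reliability detectors for language models are often linear predictors on a few directions of the hidden state. In a new domain, such a predictor has two kinds of error. It is noisy because labels are scarce, and it is biased because the chosen directions miss part of the signal. Predictors from other domains can reduce both errors. They can also increase the risk, which is called negative transfer.

AdaST (Li et al., 2026) combines source and target predictors with cross-fitted convex weights. Its main theorem treats a Gaussian linear model with fixed dimensions and a positive definite matrix of domain discrepancies. The weights converge to their population optimum, at rate $n^{-1/2}$ when source data are abundant, and the limiting risk is at most that of the target-only predictor. Estimation noise disappears in this limit, so the theorem does not compare the two predictors on a finite sample. We therefore ask:

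*How closely can one approach the best combination of predictors while keeping negative transfer below a prescribed level at every sample size?*

We answer this question up to absolute constants, in the same model. Our contributions are as follows.

1. We give a weight rule with a finite-sample bound on negative transfer and an oracle inequality with leading constant one (Theorem 1). The sources are arbitrary, and $k$ may be proportional to $n$. The conclusions of the AdaST theorem follow for this rule (Corollary 1).
2. We prove a matching lower bound for every tolerated level of negative transfer (Theorem 2).
3. We show that a new rule is needed. Two-fold AdaST has regret $O((k+S)/n)$, but its negative transfer can be of constant order (Proposition 1). No consistent rule with weights on the simplex avoids negative transfer exactly (Proposition 2).

### 1.1 Related Work

**Stacking and Aggregation.** Cross-validated weights go back to Wolpert (1992) and Breiman (1996). Optimal convex aggregation rates for a fixed bounded dictionary are due to Tsybakov (2003) and Lecué (2013). Bellec (2018) treats affine estimators in fixed design. In our problem, one predictor is fitted on the aggregation sample under a misspecified model, and risk is measured at a new design point. We use the generalized cross-validation residuals of Craven and Wahba (1979). Related corrections for ensembles appear in Bellec et al. (2023).

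**Model Averaging for Transfer.** Hu and Zhang (2023) and Jiang et al. (2025) prove asymptotic optimality of transfer weights. The remainder bound in the latter work is at least of order $S\sqrt{k/n}$. Wan et al. (2025) allow general losses and exponentially many candidates. Their optimality theorem requires the oracle excess risk to dominate the coefficient estimation error, which is of order $\sqrt{k/n}$ here. Our remainder $S/n$ is free of $k$.

**Exact Risk Domination.** Shrinkage dominates least squares in three or more dimensions (James and Stein, 1961), including under Gaussian random design with Gaussian noise (Baranchik, 1973). Green and Strawderman (1991) and Wang and Lin (2026) use shrinkage to borrow external information safely. Chen et al. (2023) show that stacking nested fixed-design regressions dominates model selection, and their weights also sum to less than one. Our question adds the requirement of removing a bias that lies outside the fitted subspace. The tension between a risk constraint and adaptation is classical (Bickel, 1983; Brown and Low, 1996; see also Armstrong et al., 2023). Our lower bound joins the change of measure of Brown and Low to the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

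## 2 Method

### 2.1 Model

The target data are $y=X\theta^\star+\varepsilon$. The rows of $X\in\mathbb R^{n\times D}$ are i.i.d. $\mathcal N(0,\Sigma_T)$. The noise coordinates are i.i.d. and independent of $X$, with mean zero and variance $\sigma^2<\infty$.

For coefficients we write $\|\theta\|^2=\theta^\top\Sigma_T\theta$, with inner product $\langle\cdot,\cdot\rangle$. We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we set $\langle u,u'\rangle_n=u^\top u'/n$, with norm $\|\cdot\|_n$. The prediction risk is
$$\mathcal R_T(\theta)=\sigma^2+\|\theta-\theta^\star\|^2 .$$

Let $\mathcal U$ be a fixed subspace of dimension $k\ge1$ on which $\Sigma_T$ is positive definite. Let $\theta^\circ$ minimize $\mathcal R_T$ over $\mathcal U$. The representation bias, residual variance and signal strength are
$$b=\theta^\star-\theta^\circ,\qquad \nu^2=\sigma^2+\|b\|^2>0,\qquad \rho=1+\|\theta^\circ\|^2/\nu^2 .$$
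The target-only estimator $\widehat\theta_T$ is least squares over $\mathcal U$, with residual $r=y-X\widehat\theta_T$. We assume $n\ge 2k+4$ throughout, as the finite-sample bound of Li et al. (2026) also requires.

The source coefficients $\widehat\theta_1,\dots,\widehat\theta_S$, with $S\ge1$, are arbitrary random vectors independent of the target data. For $w=(w_1,\dots,w_S,w_T)$, put
$$\theta_w=\sum_{s=1}^S w_s\widehat\theta_s+w_T\widehat\theta_T .$$
Let $\mathcal S$ be the probability simplex and $\mathbf e_T$ its target-only vertex. AdaST uses the $w\in\mathcal S$ that minimizes the two-fold out-of-fold squared error.

### 2.2 Gated Cross-Domain Transfer

Fix a tolerance $\eta\ge0$ for negative transfer. The rule has three steps.

First, form a slightly shrunken default and add it to the feasible set:
$$\widehat\rho=\frac{|y|^2}{|r|^2},\qquad \lambda=\frac{(k-2)_+}{(n+1)\widehat\rho},\qquad w^0=(1-\lambda)\mathbf e_T,\qquad \mathcal W=\operatorname{conv}(\mathcal S\cup\{w^0\}).$$

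Second, replace the out-of-fold target predictions by $\widetilde y=y-\frac{n}{n-k}r$ and solve the convex quadratic program
$$\widetilde w\in\arg\min_{w\in\mathcal W}L(w),\qquad L(w)=\Big\|y-\sum_{s=1}^S w_sX\widehat\theta_s-w_T\widetilde y\Big\|_n^2 .$$

Third, leave the default only if the estimated gain is large enough. Define
$$\Lambda(x)=S+\log\Big(1+\frac1{\eta+(k-2)_+^2/(nx)}\Big),\qquad x>0, \tag{1}$$
with $1/0=\infty$. Let $\kappa$ be a sufficiently large absolute constant, fixed in Appendix B. The gate is *open* if
$$\kappa\Lambda(\widehat\rho)\le n\qquad\text{and}\qquad L(w^0)-L(\widetilde w)>\kappa\|r\|_n^2\,\Lambda(\widehat\rho)/n .$$
Set $\widehat w=\widetilde w$ if the gate is open and $\widehat w=w^0$ otherwise. If $r=0$, set $\lambda=0$ and $\widehat w=\mathbf e_T$.

The estimator is $\widehat\theta_\eta=\theta_{\widehat w}$. It does not use $\Sigma_T$, $\sigma$ or $\rho$.

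## 3 Finite-Sample Analysis

Throughout, $c$ and $C$ denote positive absolute constants.

### 3.1 Risk Analysis

**Theorem 1 (Negative transfer and regret).** *In the model of Section 2.1, for every $\eta\ge0$,*
$$\mathbb E\,\mathcal R_T(\widehat\theta_\eta)\le\mathbb E\,\mathcal R_T(\widehat\theta_T)+\frac{\nu^2}{n}\Big(\eta-\frac{(k-2)_+^2}{4n\rho}\Big), \tag{2}$$
$$\mathbb E\Big[\mathcal R_T(\widehat\theta_\eta)-\min_{w\in\mathcal W}\mathcal R_T(\theta_w)\Big]\le C\nu^2\min\Big\{1,\frac{\Lambda(\rho)}n\Big\}. \tag{3}$$

The proof is in Appendices A and B. The oracle in (3) knows $\theta^\star$ and chooses its weights after seeing the fitted predictors. Its feasible set contains the simplex. The table lists three cases, with each regret capped at order $\nu^2$.

| Setting | Negative transfer | Order of regret |
|---|---|---|
| $\eta=1$, any $k$ | at most $\nu^2/n$ | $\nu^2S/n$ |
| $\eta=0$, $k\ge3$ | none; strict improvement | $\nu^2\{S+\log(1+n\rho/k^2)\}/n$ |
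| $k\le2$ | at most $\eta\nu^2/n$ | $\nu^2\{S+\log(1+1/\eta)\}/n$ |

Now consider the setting of Li et al. (2026). Each $\widehat\theta_s$ is a projected least-squares fit from $n_s\to\infty$ observations of its own Gaussian linear model, with population value $\theta_s^\circ$. All dimensions and distributions are fixed. The Gram matrix $\overline H$ of $\theta_1^\circ-\theta^\star,\dots,\theta_S^\circ-\theta^\star,\theta^\circ-\theta^\star$ is positive definite. Let $w^\star$ minimize $w^\top\overline Hw$ over $\mathcal S$.

**Corollary 1 (Risk and weight convergence).** *In this setting, fix $\eta$ and suppose that $\eta>0$ or $k\ge3$. Almost surely,*
$$\widehat w\to w^\star,\qquad \mathcal R_T(\widehat\theta_\eta)\to\sigma^2+(w^\star)^\top\overline Hw^\star .$$
*If also $n_s\ge n$ for all $s$, then*
$$\mathbb E|\widehat w-w^\star|=O(n^{-1/2}),\qquad \mathbb E\,\mathcal R_T(\widehat\theta_\eta)\le\sigma^2+(w^\star)^\top\overline Hw^\star+O(\Lambda(\rho)/n).$$

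### 3.2 Optimality

**Theorem 2 (Lower bound).** *Let $S\ge2$, $\eta\ge0$ and $\rho_0\ge2$. Take $\Sigma_T=I_{k+S-1}$, standard Gaussian noise, and $\Theta=\{\theta^\star:\|b\|\le1,\ \rho\le\rho_0\}$. There are deterministic source coefficients with the following property. If an estimator $\check\theta$ satisfies $\mathbb E\,\mathcal R_T(\check\theta)\le\mathbb E\,\mathcal R_T(\widehat\theta_T)+\eta\nu^2/n$ on $\Theta$, then*
$$\sup_{\theta^\star\in\Theta}\Big\{\mathbb E\,\mathcal R_T(\check\theta)-\min_{w\in\mathcal S}\mathbb E\,\mathcal R_T(\theta_w)\Big\}\ge c\min\Big\{1,\frac{S+\log(1+N)}n\Big\},\qquad N=\frac1{\eta+k^2/(n\rho_0)}.$$

The proof is in Appendix C. The estimator $\check\theta$ need not be a combination of the given predictors. Deterministic sources occur in the model of Li et al. (2026) as noiseless, correctly specified domains.

On $\Theta$ we have $1\le\nu^2\le2$. For $k\ge3$ we have $k^2\le9(k-2)^2$, so the bound matches (3) for all $n,k,S,\eta,\rho_0$ covered by the theorem. For $k\le2$, (3) does not depend on $\rho$, and the bounds match as $\rho_0\to\infty$.

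Thus, for fixed $k\ge3$, $S$ and $\rho_0$, forbidding negative transfer changes the optimal regret from $1/n$ to $(\log n)/n$. It does not change the rate once $k\ge\sqrt{n\rho_0}$. For $k\le2$, it makes the worst-case regret of constant order.

### 3.3 Limits of Cross-Fitted Simplex Weights

**Proposition 1 (Two-fold AdaST).** *Suppose the two folds have equal size.*

*(a) Let $\tau^2=\|b\|^2+\|\varepsilon\|_n^2$, which has mean $\nu^2$. For $k+S\le t\le cn$, with probability at least $1-Ce^{-t}$,*
$$\mathcal R_T(\widehat\theta_{\rm AdaST})\le\min_{w\in\mathcal S}\mathcal R_T(\theta_w)+C\tau^2t/n .$$

*(b) There are problems with $S=1$, a fixed $\overline H\succ0$ and $k/n\to2/5$ in which, in probability,*
$$\mathcal R_T(\widehat\theta_{\rm AdaST})\to\tfrac{13}6,\qquad \mathcal R_T(\widehat\theta_T)\to\tfrac53,\qquad \mathcal R_T(\widehat\theta_\eta)\le\tfrac{11}7+o_P(1).$$

Part (a) gives the original estimator a fast rate with no assumption on $\overline H$. Part (b) shows that its dependence on $k$ cannot be removed. The next result explains why our weights may sum to less than one.

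**Proposition 2 (Simplex weights).** *For each fixed $k$, there are two target parameters $\theta_-$ and $\theta_+$ and one deterministic source such that $\overline H\succ0$ at both parameters, $w_1^\star>0$ at $\theta_+$, and the following holds. Suppose a data-dependent $w\in\mathcal S$ satisfies $\mathbb E\,\mathcal R_T(\theta_w)\le\mathbb E\,\mathcal R_T(\widehat\theta_T)$ at $\theta_-$ along a sequence $n\to\infty$. Then $w_1\to0$ in probability at $\theta_+$ along that sequence.*

Hence every simplex rule that converges to $w^\star$, including AdaST, has negative transfer at $\theta_-$ for all large $n$. Both propositions are proved in Appendix D.

## 4 Conclusion

We have determined, up to constants, the optimal regret at each tolerated level of negative transfer in the least-squares model of AdaST. Shrinkage inside the target subspace saves a small amount of risk, and that saving pays for rare mistakes in correcting bias outside the subspace.

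The results use Gaussian design and a fixed target subspace, and they do not cover the logistic detector. We have not optimized $\kappa$. We also leave the sources unrestricted; for very many uniformly bounded sources, a better dependence on $S$ may be possible.

## A Additional Lemmas

**Notation.** Replacing every coefficient $\theta$ by $\Sigma_T^{1/2}\theta$ reduces the problem to $\Sigma_T=I$. We write $\mathbb E_\varepsilon$ and $\mathbb P_\varepsilon$ for conditioning on $\varepsilon$ and the sources. Put
$$m=n-k,\quad \gamma=k/n,\quad \tau^2=\|b\|^2+\|\varepsilon\|_n^2,\quad \rho_\varepsilon=1+\|\theta^\circ\|^2/\tau^2,\quad \ell(w)=\|\theta_w-\theta^\star\|^2 .$$
If $\tau=0$, then $r=0$ and $\ell(\widehat w)=0$. We therefore assume $\tau>0$, in which case $r\ne0$ almost surely.

Identify $\mathcal U$ with $\mathbb R^k$, and let $F\in\mathbb R^{n\times k}$ be the restriction of $X$ to $\mathcal U$. Let $W=F^\top F$, and let $\Pi$ be the projection onto the range of $F$. The vector $z=y-X\theta^\circ=Xb+\varepsilon$ is independent of $F$, and $r=(I-\Pi)z$. Define
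$$\xi=\widehat\theta_T-\theta^\circ=W^{-1}F^\top z,\qquad \widetilde z=\widetilde y-X\theta^\circ=\Pi z-\tfrac km r=\tfrac nm(\Pi-\gamma I)z .$$
With $d_w=\sum_s w_s\widehat\theta_s+(w_T-1)\theta^\circ$, we have
$$\ell(w)=\|b-d_w-w_T\xi\|^2,\qquad L(w)=\|z-Xd_w-w_T\widetilde z\|_n^2 . \tag{4}$$
Let $\mathcal E$ be spanned by the projections of $\theta^\star,\widehat\theta_1,\dots,\widehat\theta_S$ onto $\mathcal U$ and onto $\mathcal U^\perp$. It contains $b$ and every $d_w$, and $\dim\mathcal E\le4S$.

**Standard facts.** Let $G$ be a $p\times q$ standard Gaussian matrix.

- **(G1)** For $t\ge q$, $\|G^\top G-pI\|_{\rm op}\le C(\sqrt{pt}+t)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1).
- **(G2)** If $\max(q,2)\le p/2$ and $0<x\le1/6$, then $\mathbb P(s_{\min}(G)\le x\sqrt p)\le(6x)^{p/2}$. This follows from Halko et al. (2011, Proposition A.3).
- **(G3)** Let $u\in\mathbb R^k$ be rotation invariant, let $t\ge1$, and let $P$ be a fixed projection of rank at most $4t$. Then $|Pu|\le C\min(1,\sqrt{t/k})|u|$ with probability at least $1-4e^{-t}$. This is trivial if $t>ck$. Otherwise, apply (G1) to a Gaussian vector and to its projection.
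- **(G4)** Given $z$, the projection $\Pi$ is uniformly distributed and $\|\xi\|^2=|\Pi z|^2/\chi^2_{m+1}$, with the chi-square variable independent of $\Pi$. This follows from the independence of $FW^{-1/2}$ and $W$, together with $|u|^2/(u^\top W^{-1}u)\sim\chi^2_{m+1}$ for fixed $u\neq0$ (Muirhead, 1982, Section 3.2).

In particular, (G4) gives $\mathbb E_\varepsilon\ell(\mathbf e_T)=\|b\|^2+\tau^2k/(m-1)\le2\tau^2$.

**Lemma 1 (Concentration).** *There is an absolute $c_0>0$ with the following property. Let $S\le t\le c_0n$, and put $\delta=\sqrt{t/n}$, $a=\sqrt\gamma+\delta$ and $v=(k/m)\|z\|_n^2$. There is an event $\Omega_t$ with $\mathbb P_\varepsilon(\Omega_t)\ge1-Ce^{-t}$ on which the following hold for all $d,d'\in\mathcal E$, with absolute implied constants.*

*(a) $\langle Xd,Xd'\rangle_n=\langle d,d'\rangle+O(\delta\|d\|\|d'\|)$.*

*(b) $\langle z,Xd\rangle_n=\langle b,d\rangle+O(\tau\delta\|d\|)$.*

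*(c) $\|z\|_n^2\in[\tau^2/2,2\tau^2]$, $\ \|r\|_n^2\in[\tau^2/4,2\tau^2]$, and $\widehat\rho\in[\rho_\varepsilon/4,8\rho_\varepsilon]$.*

*(d) Each of $\langle z,\widetilde z\rangle_n$, $\ \|\widetilde z\|_n^2-v$ and $\|\xi\|^2-v$ is $O(\tau^2a\delta)$.*

*(e) $\langle\xi,d\rangle=O(\tau\delta\|d\|)$ and $\langle\widetilde z,Xd\rangle_n=\langle\xi,d\rangle+O(\tau a\delta\|d\|)$.*

**Proof.** Part (a) is (G1) on $\mathcal E$. The projection of $X^\top\varepsilon$ onto $\mathcal E$ is $|\varepsilon|$ times a standard Gaussian vector. Hence $\langle\varepsilon,Xd\rangle_n=O(\delta\|\varepsilon\|_n\|d\|)$. Together with (a), this gives (b) and
$$\|z\|_n^2=\tau^2(1+O(\delta)),\qquad \|y\|_n^2=\rho_\varepsilon\tau^2(1+O(\delta)).$$

Let $\mathcal V\subset\mathbb R^n$ be spanned by $z$ and $X(\mathcal E\cap\mathcal U^\perp)$. This space is independent of $\Pi$. By rotation invariance, $\sup_{u\in\mathcal V}|u^\top(\Pi-\gamma I)u|/|u|^2$ has the law of
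$$\sup_x\frac{|x^\top(G_1^\top G_1-\gamma G^\top G)x|}{|Gx|^2},$$
where $G$ is an $n\times\dim\mathcal V$ Gaussian matrix and $G_1$ consists of its first $k$ rows. Apply (G1) to both matrices, noting that $\sqrt{kt}+t=na\delta$. For small $c_0$ this yields
$$|u^\top(\Pi-\gamma I)u'|\le Ca\delta\,|u||u'|\qquad\text{for all }u,u'\in\mathcal V. \tag{5}$$
In particular $|\Pi z|^2=(\gamma+O(a\delta))|z|^2$. Since $\gamma\le1/2$, part (c) follows.

The first bound in (d) is immediate from (5). The second follows from (5) and the identity
$$(\Pi-\gamma I)^2=(1-2\gamma)(\Pi-\gamma I)+\gamma(1-\gamma)I .$$
The third follows from (G4), because $\chi^2_{m+1}=m(1+O(\delta))$.

For (e), split $d$ into its components in $\mathcal U^\perp$ and $\mathcal U$. Both lie in $\mathcal E$. If $d\in\mathcal U^\perp$, then $\langle\xi,d\rangle=0$, and (5) and (a) give the claim.

If $d\in\mathcal U$, then $r\perp Xd$, so
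$$\langle\widetilde z,Xd\rangle_n-\langle\xi,d\rangle=\langle(W/n-I)\xi,d\rangle .$$
By (d), $\|\xi\|\le C\tau a$. By (G1) with $k+t$ in place of $t$, $\|(W/n-I)\xi\|\le C\tau a^2$. Both vectors are rotation invariant in $\mathcal U$. Apply (G3) to their projections onto $\mathcal E\cap\mathcal U$, and use $\min(1,\sqrt{t/k})\le2\delta/a$. ∎

**Lemma 2 (Estimated and true gains).** *Let $\Gamma(w)=L(w)-L(\widetilde w)$. After decreasing $c_0$, there is an absolute $C_1$ such that on $\Omega_t$, for all $w\in\mathcal W$,*
$$\tfrac12\Gamma(w)-C_1\tau^2t/n\ \le\ \ell(w)-\ell(\widetilde w)\ \le\ \tfrac32\Gamma(w)+C_1\tau^2t/n .$$

**Proof.** We always have $|\widetilde z|\le|z|$ and $L(\widetilde w)\le L(\mathbf e_T)=(n/m)^2\|r\|_n^2\le4\|z\|_n^2$. Thus (4) gives
$$|Xd_{\widetilde w}|\le4|z| . \tag{6}$$
On $\Omega_t$ it follows that $\|d_{\widetilde w}\|\le C\tau$.

Expand (4), using $\xi\perp b$ and Lemma 1. The result is
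$$L(w)-\ell(w)=\text{const}+f_0(d_w,d_w)+f_1(d_w)+w_Tf_2(d_w)+f_3w_T+f_4w_T^2 .$$
Here $f_0$ is a bilinear form of norm $O(\delta)$. The linear forms $f_1$ and $f_2$ have norms $O(\tau\delta)$ and $O(\tau a\delta)$. The scalars $f_3$ and $f_4$ are $O(\tau^2a\delta)$.

Put $d=d_w-d_{\widetilde w}$, $x=w_T-\widetilde w_T\in[-1,1]$ and $J^2=\|d\|^2+\tau^2\gamma x^2$. Then $\tau a|x|\le J+\tau\delta$. The increment of the $f_2$ term is $w_Tf_2(d)+xf_2(d_{\widetilde w})$. Bounding each increment gives
$$|\ell(w)-\ell(\widetilde w)-\Gamma(w)|\le C\delta(J^2+\tau J+\tau^2\delta)\le\tfrac18J^2+C\tau^2\delta^2 .$$

Since $\widetilde w$ minimizes the quadratic $L$ over a convex set, $\Gamma(w)\ge\|Xd+x\widetilde z\|_n^2$. Lemma 1 and $v\ge\gamma\tau^2/2$ then give
$$\Gamma(w)\ge(1-C\delta)\|d\|^2-C\tau\delta\|d\|+x^2(v-C\tau^2a\delta)\ge\tfrac14J^2-C\tau^2\delta^2 .$$
The last two displays prove the lemma. ∎

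The next lemma is a quantitative inequality of the type proved by Baranchik (1973). It holds for every fixed noise vector.

**Lemma 3 (Gain from shrinkage).**
$$\mathbb E_\varepsilon[\ell(w^0)-\ell(\mathbf e_T)]\le-\frac{(k-2)_+^2}{2n^2}\,\frac{\tau^2}{\rho_\varepsilon}.$$

**Proof.** If $k\le2$, then $w^0=\mathbf e_T$. Let $k\ge3$ and $\alpha=(k-2)/(n+1)$. Until the final step, all expectations are conditional on $z$.

Put $R=|z|$ and $\beta=\|\theta^\circ\|$. Take the first axis of $\mathcal U$ along $\theta^\circ$, and write $F=[f,F']$, so that $y=\beta f+z$. Define
$$\chi=|f|^2,\quad z_1=z^\top f/|f|,\quad q=R^2-z_1^2,\quad \mu=\beta\sqrt\chi,\quad y_1=\mu+z_1,$$
$$Y=|y|^2=y_1^2+q=\mu^2+2\mu z_1+R^2 .$$
The variable $z_1$ is independent of $\chi\sim\chi^2_n$. Its density on $[-R,R]$ is proportional to $q^{(n-3)/2}$.

*Step 1: regress out $f$.* Let $\xi'$ be the last $k-1$ coordinates of $\xi$. They are obtained by regressing $z$ on $F'$ within $f^\perp$. By (G4) in that space, $|r|^2=qB$ with $B\sim\mathrm{Beta}(m/2,(k-1)/2)$ independent of $f$, and
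$$\mathbb E\big[|\xi'|^2\mid f,B\big]=\frac{q(1-B)}{m-1}.$$
The first coordinate of $\widehat\theta_T$ is $(y_1-g^\top\xi')/\sqrt\chi$, where $g=F'^\top f/|f|$ is standard Gaussian and independent of $(f,\xi',B)$.

Since $\lambda=\alpha qB/Y$, averaging over $g$ shows that $\Delta:=\mathbb E[\ell(w^0)-\ell(\mathbf e_T)]$ equals
$$\mathbb E\Big[\frac{\lambda^2y_1^2-2\lambda y_1z_1}{\chi}-\lambda(2-\lambda)|\xi'|^2\Big(1+\frac1\chi\Big)\Big].$$
Put $A=\mathbb E[q^2/Y]$ and $A'=\mathbb E[q^2/(Y\chi)]$. Use $y_1^2\le Y$, $\lambda\le\alpha$ and the moments
$$\mathbb EB=\frac m{n-1},\qquad \mathbb EB^2=\frac{m(m+2)}{n^2-1},\qquad \mathbb EB(1-B)=\frac{m(k-1)}{n^2-1}.$$
They give
$$\frac{n^2-1}m\Delta\le\alpha^2(m+2)A'-2\alpha(n+1)\,\mathbb E\frac{qz_1y_1}{Y\chi}-\alpha(2-\alpha)\frac{k-1}{m-1}A . \tag{7}$$

*Step 2: two comparisons.* For fixed $\mu$, define
$$\phi(\mu)=\mathbb E_{z_1}[q^2/Y],\qquad I(\mu)=\mathbb E_{z_1}[q^2(R^2+\mu z_1)/Y^2].$$
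We claim that $I(\mu)\ge0$. Weighting the density of $z_1$ by $q^2$ gives the law of the first coordinate of a uniform point on the sphere of radius $R$ in $\mathbb R^{n+4}$. Let $\mathbf i$ be the first basis vector there. Up to a positive factor, $I(\mu)$ is the limit as $s\downarrow0$ of the outward flux through this sphere of the field
$$x\mapsto\frac{x+\mu\mathbf i}{(|x+\mu\mathbf i|^2+s)^2}.$$
The limit is justified by $q\le Y$. The divergence of the field is at least $n/(|x+\mu\mathbf i|^2+s)^2>0$, which proves the claim.

Integration by parts in $z_1$ now gives
$$(n+1)\,\mathbb E_{z_1}\frac{qz_1y_1}Y=\mathbb E_{z_1}\Big[q^2\,\partial_{z_1}\frac{y_1}Y\Big]=\mathbb E_{z_1}\frac{q^2(R^2-\mu^2)}{Y^2}=2I(\mu)-\phi(\mu)\ge-\phi(\mu).$$
So the middle term of (7), including its sign, is at most $2\alpha A'$.

Direct differentiation gives $(\mu^2\phi(\mu))'=2\mu I(\mu)\ge0$. Hence $\chi\,\phi(\beta\sqrt\chi)$ is nondecreasing in $\chi$. Weighting the law of $\chi$ by $1/\chi$ gives $\chi^2_{n-2}$. Under that law, this function has nonpositive covariance with $1/\chi$, whose mean is $1/(n-4)$. Therefore
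$$A'\le\frac A{n-4}\le\frac A{m-1}.$$

*Step 3: conclusion.* Substituting both comparisons into (7) gives
$$\frac{n^2-1}m\Delta\le\frac A{m-1}\big[\alpha^2(n+1)-2\alpha(k-2)\big]=-\frac{A\,(k-2)^2}{(m-1)(n+1)}.$$
Jensen's inequality under the $q^2$-weighted law gives $A\ge\mathbb Eq^2/(n\beta^2+R^2)$. Moreover, $\mathbb Eq^2=R^4(n^2-1)/(n(n+2))$. Thus
$$\Delta\le-\frac{(k-2)^2}{(n+1)(n+2)}\cdot\frac{\|z\|_n^4}{\beta^2+\|z\|_n^2}.$$
Finally, average over $z$. The map $x\mapsto x^2/(\beta^2+x)$ is convex, $\mathbb E_\varepsilon\|z\|_n^2=\tau^2$, and $(n+1)(n+2)\le2n^2$. ∎

## B Proof of Theorem 1

Write $\Lambda_\varepsilon=\Lambda(\rho_\varepsilon)$ and $\mathrm{Reg}(w)=\ell(w)-\min_{\mathcal W}\ell$. We first prove the conditional bounds
$$\mathbb E_\varepsilon[\ell(\widehat w)-\ell(w^0)]\le\frac{\tau^2}{4n}e^{-\Lambda_\varepsilon}, \tag{8}$$
$$\mathbb E_\varepsilon\mathrm{Reg}(\widehat w)\le C\tau^2\min\{1,\Lambda_\varepsilon/n\}. \tag{9}$$

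If $\Lambda\equiv\infty$ or $n<\kappa S$, the gate never opens. Then (8) is trivial, and (9) follows from $\mathbb E_\varepsilon\ell(w^0)\le2\tau^2$. We may therefore assume that $\Lambda$ is finite and $n\ge\kappa S$. Constants in B.1 and B.2 do not depend on $\kappa$.

Both $\Lambda$ and $e^\Lambda$ are positive, nondecreasing and concave on $(0,\infty)$. Consequently,
$$\Lambda_\varepsilon/4\le\Lambda(\widehat\rho)\le8\Lambda_\varepsilon\ \text{ on }\Omega_t,\qquad \Lambda(x)-\Lambda(x')\le\log(x/x')\ \text{ for }x'\le x. \tag{10}$$

### B.1 Regret before Gating

We have $\|\xi\|\le|z|/s_{\min}(F)$ and
$$\lambda\|\widehat\theta_T\|\le\frac{|r|^2}{|y|\,s_{\min}(F)}\le\frac{|z|}{s_{\min}(F)}.$$
Together with (6), this bounds both $\ell(\widetilde w)^{1/2}$ and $\ell(w^0)^{1/2}$ by
$$\tau+\frac{4|z|}{s_{\min}(X|_{\mathcal E})}+\frac{2|z|}{s_{\min}(F)}.$$
Now $\mathbb E_\varepsilon\|z\|_n^{16}\le C\tau^{16}$. Since $n\ge\kappa S$, (G2) and the Cauchy–Schwarz inequality give
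$$\mathbb E_\varepsilon[\ell(\widetilde w)^4+\ell(w^0)^4]\le C\tau^8 . \tag{11}$$

Because $\Gamma\ge0$, Lemma 2 shows that $\mathrm{Reg}(\widetilde w)\le C_1\tau^2t/n$ on $\Omega_t$. Integrate this tail bound over $S\le t\le c_0n$. By (11), the complement of $\Omega_{c_0n}$ contributes at most $C\tau^4e^{-c_0n/2}$ to the second moment. Hence
$$\big(\mathbb E_\varepsilon\mathrm{Reg}(\widetilde w)^2\big)^{1/2}\le C\tau^2S/n . \tag{12}$$

### B.2 Probability of Harmful Transfer

Let $\mathcal B$ be the event that the gate is open and $\ell(\widetilde w)>\ell(w^0)$. We claim that, for large $\kappa$,
$$\mathbb P_\varepsilon(\mathcal B)\le Ce^{-c\kappa}e^{-4\Lambda_\varepsilon}. \tag{13}$$

*Case $\kappa\Lambda_\varepsilon\le4n$.* Take $t=c_1\kappa\Lambda_\varepsilon$ with $c_1=\min\{c_0/4,\,1/(32C_1)\}$, and require $c_1\kappa\ge8$. Then $S\le t\le c_0n$. If the gate is open on $\Omega_t$, Lemma 1(c) and (10) give
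$$\Gamma(w^0)>\frac{\kappa\tau^2\Lambda_\varepsilon}{16n}\ge\frac{2C_1\tau^2t}n .$$
Lemma 2 then gives $\ell(w^0)>\ell(\widetilde w)$. Thus $\mathcal B\subset\Omega_t^c$, and (13) follows.

*Case $\kappa\Lambda_\varepsilon>4n$.* An open gate requires $\Lambda(\widehat\rho)<\Lambda_\varepsilon/4$. By (10), this implies both that $\Omega_{c_0n}$ fails and that $\rho_\varepsilon/\widehat\rho\ge e^{3\Lambda_\varepsilon/4}$.

We check that $\mathbb E_\varepsilon(\rho_\varepsilon/\widehat\rho)^{12}\le C$. This is clear if $\rho_\varepsilon\le2$, since $\widehat\rho\ge1$. Otherwise $\rho_\varepsilon\tau^2\le2\|\theta^\star\|^2$, and so
$$\frac{\rho_\varepsilon}{\widehat\rho}\le\frac{\|z\|_n^2}{\tau^2}\cdot\frac{2\|\theta^\star\|^2}{\|y\|_n^2}.$$
The noncentral chi-square variable $|y|^2/\|\theta^\star\|^2$ stochastically dominates $\chi^2_n$. Both factors therefore have bounded 24th moments when $n\ge\kappa$.

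Markov's inequality now gives $\mathbb P_\varepsilon(\mathcal B)\le C\min\{e^{-c_0n},e^{-9\Lambda_\varepsilon}\}$. Bounding the minimum by the geometric mean proves (13).

By (12), (13) and the Cauchy–Schwarz inequality,
$$\mathbb E_\varepsilon[\ell(\widehat w)-\ell(w^0)]\le\mathbb E_\varepsilon[\mathrm{Reg}(\widetilde w)\mathbf 1_{\mathcal B}]\le Ce^{-c\kappa/2}\,\frac{\tau^2}n\,Se^{-2\Lambda_\varepsilon}.$$
Since $S\le e^{\Lambda_\varepsilon}$, a sufficiently large absolute $\kappa$ gives (8). We fix that value.

### B.3 Risk Calculation

If $\kappa\Lambda_\varepsilon>n/8$, then (8) and Lemma 3 give $\mathbb E_\varepsilon\ell(\widehat w)\le3\tau^2$, which proves (9).

Suppose instead that $\kappa\Lambda_\varepsilon\le n/8$. On $\Omega_t$, the first gate condition holds by (10). A closed gate therefore implies $\Gamma(w^0)\le16\kappa\tau^2\Lambda_\varepsilon/n$. Whether or not the gate opens, Lemma 2 gives
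$$\mathrm{Reg}(\widehat w)\le\frac{\tau^2}n\,(24\kappa\Lambda_\varepsilon+2C_1t)\qquad\text{on }\Omega_t . \tag{14}$$
Integrating as in B.1 proves (9).

By (1), $e^{-\Lambda_\varepsilon}\le\eta+(k-2)_+^2/(n\rho_\varepsilon)$. Adding (8) and Lemma 3 yields
$$\mathbb E_\varepsilon[\ell(\widehat w)-\ell(\mathbf e_T)]\le\frac{\eta\tau^2}{4n}-\frac{(k-2)_+^2}{4n^2}\,\frac{\tau^2}{\rho_\varepsilon}.$$

It remains to average over $\varepsilon$ and the sources. As functions of $\tau^2$, the quantity $\tau^2/\rho_\varepsilon$ is convex and $\tau^2\min\{1,\Lambda_\varepsilon/n\}$ is concave. The latter holds because it is the perspective of a concave function. Since $\mathbb E\tau^2=\nu^2$, Jensen's inequality proves (2) and (3). ∎

### B.4 Proof of Corollary 1

Here constants may depend on the fixed problem. Since $\overline H\succ0$, we have $\tau\ge\|b\|>0$. Hence $\Lambda_\varepsilon=O(\log n)$ uniformly in $\varepsilon$. Apply (14) with $t=2\log n$. The Borel–Cantelli lemma and $\tau^2\to\nu^2$ give $\mathrm{Reg}(\widehat w)\to0$ almost surely.

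Let $\widehat H$ be the Gram matrix of the vectors $\widehat\theta_s-\theta^\star$, including $s=T$. Put $h_n=\|\widehat H-\overline H\|_{\rm op}$. The fits converge by the strong law, so $h_n\to0$ almost surely. When $n_s\ge n$, rotation invariance and (G4) in each domain show that the fitting errors have mean zero and second moment $O(1/n)$. In that case $\mathbb Eh_n=O(n^{-1/2})$.

For $w\in\mathcal W$, put $w'=w+(1-\mathbf 1^\top w)\mathbf e_T\in\mathcal S$. Then $|w'-w|\le k/n$ and $|\ell(w')-\ell(w)|\le K_n/n$, where $K_n$ is a constant times $1+\|\widehat\theta_T\|^2+\sum_s\|\widehat\theta_s\|^2$. Since $\ell(w')=w'^\top\widehat Hw'$, optimality of $w^\star$ gives
$$\lambda_{\min}(\overline H)\,|w'-w^\star|^2\le\mathrm{Reg}(w)+K_n/n+2h_n|w'-w^\star| . \tag{15}$$
Taking $w=\widehat w$ proves both almost sure limits.

Now let $n_s\ge n$. Taking $w=\widetilde w$ in (15) and using (12) gives $\mathbb E|\widetilde w-w^\star|=O(n^{-1/2})$. It remains to treat a closed gate, for which $\widehat w'=\mathbf e_T$.

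If $w^\star=\mathbf e_T$, the weight error on this event is at most $k/n$. Otherwise, (15) forces $\mathrm{Reg}(\widehat w)+K_n/n+h_n$ to exceed a positive constant. By Markov's inequality this has probability $O(n^{-1/2})$. This proves the weight rate.

The risk bound follows from (3) and $\mathbb E\ell(w^\star)=(w^\star)^\top\overline Hw^\star+O(1/n)$. ∎

## C Proof of Theorem 2

Let $u_1,\dots,u_{S-1}$ be an orthonormal basis of $\mathcal U^\perp$. Take the sources $0,Mu_1,\dots,Mu_{S-1}$, where $M=S+2\sqrt{\rho_0}$.

### C.1 Cost of Learning the Weights

Let $h^2=1/\max(n,S)$, and consider $\theta^\star=h\sum_j\omega_ju_j$ for $\omega\in\{0,1\}^{S-1}$. These parameters lie in $\Theta$ and in the convex hull of the sources. The oracle therefore has risk $\sigma^2$.

Neighboring parameters have Kullback–Leibler divergence $nh^2/2\le1/2$, and hence total variation distance at most $1/2$. Under the uniform prior, each coordinate is then estimated with mean squared error at least $h^2/16$ (Assouad's argument). The regret is at least
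$$(S-1)h^2/16\ge\tfrac1{32}\min(1,S/n).$$
This proves the theorem when $N$ is below any fixed absolute constant. For larger $N$, it suffices to prove the bound $c\min(1,(\log N)/n)$.

### C.2 Cost of Limiting Negative Transfer

Let $u=u_1$ and $\theta^\star=\beta+hu$, with $\beta\in\mathcal U$ and $0\le h\le1/2$. Give $\beta$ the density $\varphi^2$ on $[-a_0,a_0]^k$, where
$$\varphi(\beta)=\prod_{j=1}^ka_0^{-1/2}\cos\frac{\pi\beta_j}{2a_0},\qquad a_0^2=\frac{\rho_0}{2k}.$$
All these parameters lie in $\Theta$. Write $\mathbb E_h$ for expectation over $\beta$ and the data. We may assume that $\check\theta$ has finite Bayes risk.

Define
$$g=\check\theta-\widehat\theta_T,\qquad \psi=2W^{-1}\nabla\varphi(\beta)/\varphi(\beta),\qquad \zeta=W^{-1}F^\top Xu-u .$$
Then $\widehat\theta_T-\theta^\star=W^{-1}F^\top\varepsilon+h\zeta$. The vector $F^\top\varepsilon$ is the score for $\beta$, and $\varphi$ vanishes on the boundary of the cube. Integration by parts in $\beta$ gives
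$$\mathbb E_h[\mathcal R_T(\check\theta)-\mathcal R_T(\widehat\theta_T)]=\mathbb E_h\big[\|g\|^2-2\langle g,\psi\rangle+2h\langle g,\zeta\rangle\big]. \tag{16}$$

The inverse Wishart moment formula (von Rosen, 1988) states that
$$\mathbb EW^{-2}=\frac{n-1}{m(m-1)(m-3)}I\preceq\frac{12}{n^2}I .$$
Since $\int|\nabla\varphi|^2=k\pi^2/(4a_0^2)$, we obtain $\mathbb E_h\|\psi\|^2\le400k^2/(n^2\rho_0)\le400/(nN)$.

At $h=0$ we have $\nu=1$, so the left side of (16) is at most $\eta/n$. Using $2\langle g,\psi\rangle\le\|g\|^2/2+2\|\psi\|^2$ gives
$$\mathbb E_0\|g\|^2\le4\,\mathbb E_0\|\psi\|^2+\frac{2\eta}n\le\frac{1600}{nN}. \tag{17}$$
Thus, without representation bias, the estimator must stay close to $\widehat\theta_T$.

Now choose $h^2=\frac14\min(1,(\log N)/n)$. For $N\ge e$ we have $nh^2\ge1/4$. Let $Q$ be the likelihood ratio of the joint law at $h$ to the joint law at $0$. Then $\mathbb E_0[Q^2\mid X,\beta]=\exp(h^2|Xu|^2)$. By (G4), $\mathbb E[\|\zeta\|^2\mid Xu]\le1+\|Xu\|_n^2$. Since $|Xu|^2\sim\chi^2_n$ and $h^2\le1/4$,
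$$\mathbb E_0[Q^2\|\zeta\|^2]\le3(1-2h^2)^{-n/2}\le3e^{2nh^2}\le3\sqrt N .$$
The Cauchy–Schwarz inequality and (17) give
$$|\mathbb E_h\langle g,\zeta\rangle|\le70\,n^{-1/2}N^{-1/4}\le140\,hN^{-1/4}.$$
Substitute this into (16), and use $\|g\|^2-2\langle g,\psi\rangle\ge-\|\psi\|^2$. For $N$ above an absolute constant,
$$\mathbb E_h[\mathcal R_T(\check\theta)-\mathcal R_T(\widehat\theta_T)]\ge-h^2\big(1600/N+280N^{-1/4}\big)\ge-h^2/4 .$$

Compare this with the fixed weights that put $h/M$ on the source $Mu$ and the rest on the target. Their coefficient error is $(1-h/M)\xi-(h/M)\beta$. Since $\xi$ has mean zero given $\beta$, their expected loss is at most $\mathbb E_h\|\xi\|^2+h^2/4$. The target-only expected loss is $\mathbb E_h\|\xi\|^2+h^2$.

These weights therefore gain at least $3h^2/4$ over $\widehat\theta_T$, whereas $\check\theta$ gains at most $h^2/4$. The average regret of $\check\theta$ is at least $h^2/2$, as required. ∎

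## D Proofs for Simplex Weights

### D.1 Proof of Proposition 1

**Part (a).** Condition as in Appendix A, and put $\delta=\sqrt{t/n}$. Since $\dim(\mathcal E+\mathcal U)\le2t$, the proof of Lemma 1(a,b) applies on $\mathcal E+\mathcal U$ within each fold. We work on the resulting event, which has probability at least $1-Ce^{-t}$.

Let $\xi_j$ be the fitting error from fold $j$, and put $q_j=(2/n)F_j^\top z_j$. Since $b\perp\mathcal U$, we have $q_j=O(\tau\delta)$. The normal equations give
$$\xi_j=q_j+O(\tau\delta^2),\qquad \xi=(q_1+q_2)/2+O(\tau\delta^2).$$
Hence $\zeta_j=\xi_{3-j}-\xi$ satisfies $\zeta_j=O(\tau\delta)$ and $\zeta_1+\zeta_2=O(\tau\delta^2)$.

Put $u_w=d_w+w_T\xi$, so that $\ell(w)=\|u_w-b\|^2$. The out-of-fold residual on fold $j$ is $z_j-X_j(u_w+w_T\zeta_j)$. The cross-fitted criterion therefore equals
$$\|z-Xu_w\|_n^2-w_T\langle b-u_w,\zeta_1+\zeta_2\rangle+O\big(\tau\delta^2(\tau+\|u_w\|)\big).$$
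The middle term is absorbed by the error term.

Let $\bar w$ minimize $\ell$ on $\mathcal S$. Comparison with $\mathbf e_T$ gives $\|u_{\bar w}\|\le C\tau$. Let $w$ be the AdaST weights, and put $J=\|u_w-u_{\bar w}\|$. Convexity gives $J^2\le\ell(w)-\ell(\bar w)$. Comparing the criterion at $w$ and $\bar w$ gives
$$\ell(w)-\ell(\bar w)\le C\delta J(\tau+J)+C\tau\delta^2(\tau+J)\le\tfrac12J^2+C\tau^2\delta^2 .$$
This proves (a).

**Part (b).** Take $\Sigma_T=I$, Gaussian noise, $\theta^\circ=0$ and $\sigma^2=\|b\|^2=1/2$. Let the source be a fixed $d\in\mathcal U$ with $\|d\|^2=4$. Then $\overline H=\frac12\mathbf 1\mathbf 1^\top+\operatorname{diag}(4,0)\succ0$.

By (G4), $\|\xi\|^2\to2/3$ and $\|\xi_j\|^2\to4$ in probability. By (G3), the inner products of these vectors with $d$ tend to zero. Each fold is independent of the fit from the other fold, so the cross-fitted criterion converges uniformly to $1+4w_1^2+4w_T^2$. The AdaST weights therefore tend to $(1/2,1/2)$.

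The true risk converges uniformly to $1+4w_1^2+\frac23w_T^2$. Its values at $w_1=1/2$, $0$ and $1/7$ are $13/6$, $5/3$ and $11/7$. The claim for $\widehat\theta_\eta$ follows from (3) and Markov's inequality. ∎

### D.2 Proof of Proposition 2

Take $\Sigma_T=I_{k+1}$, standard Gaussian noise, and unit vectors $u_0\in\mathcal U$ and $u\perp\mathcal U$. Let $\theta_\pm=u_0\pm u$. Under either parameter, (G4) gives $\|\xi\|^2\sim2\chi^2_k/\chi^2_{m+1}$. Chi-square tail bounds provide an absolute $x\ge1$ such that, for large $n$,
$$\mathbb P(\|\xi\|^2>x)\le\mathbb P(\chi^2_k>n\sqrt x/2)+\mathbb P(\chi^2_{m+1}<n/\sqrt x)\le2e^{-8n}.$$

Take the source $Mu$ with $M=2x+2$. Then $\overline H\succ0$ at both parameters. At $\theta_+$ the population loss is $w_1^2+(Mw_1-1)^2$, so $w_1^\star=M/(M^2+1)>0$.

At $\theta_-$, convexity of the loss gives
$$\ell(w)-\ell(\mathbf e_T)\ge2w_1\langle Mu-u_0-\xi,\ \xi+u\rangle\ge2w_1\big(M-1-2\|\xi\|^2\big)=2w_1\big(1-2(\|\xi\|^2-x)\big).$$
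If the left side has nonpositive mean, the Cauchy–Schwarz inequality yields
$$\mathbb E_-w_1\le2\,\mathbb E(\|\xi\|^2-x)_+\le Ce^{-4n}.$$
Under $\theta_+$, the law of large numbers gives $n^{-1}\log(d\mathbb P_+/d\mathbb P_-)\to2$ in probability. Therefore $\mathbb E_+w_1\le e^{3n}\,\mathbb E_-w_1+o(1)\to0$. ∎
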